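# Multi-Armed Bandits with Guarantees that Greedy Can Honor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Multi-Armed Bandit problem in which a *contract* prescribes the share of each arm as a function of the unknown means, and the learner greedily plugs the empirical means into it. For revenue guarantees, Baudry et al. (2024) observed that their greedy algorithm SGOC has very small long-term errors. We ask for which contracts this happens. We prove that the expected number of pulls drifts from its target by an explicit multiple of $\log T$. The drift vanishes on all instances if and only if each arm has a weight that ignores its own mean and is multi-affine in the others. Revenue guarantees have this form, as do all contracts defined by linear equations in exposures and revenues. Consequently, the long-term regret and violation of SGOC converge. However, the limiting violation is positive for small feasibility gaps, and we determine its exact asymptotics. Finally, we propose an anytime correction of greedy whose cumulative excess regret tends to zero, and whose violation is eventually zero on strictly feasible problems.

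## 1 INTRODUCTION

### 1.1 Preliminaries

In the Multi-Armed Bandit problem with guaranteed revenue (Baudry et al., 2024), an arm with unknown mean $\mu_k$ must earn $\lambda_kT$ in expectation over $T$ rounds. It must therefore receive a share $\lambda_k/\mu_k$ of the pulls. The greedy approach samples it with probability $\lambda_k/\bar\mu_k$, where $\bar\mu_k$ is its empirical mean.

**Motivation** There is a simple reason to expect this rule to drift. Since $x\mapsto1/x$ is convex, an unbiased estimate with variance of order $1/t$ inflates the sampling probability by order $1/t$, which sums to $\log T$. But $\bar\mu_k$ is not unbiased. An underestimated arm is sampled more, so downward errors are repaired faster than upward ones. We show that these two effects cancel at order $1/t$, whatever the reward distributions. This leads to our question: *which contracts can a platform promise and then honor, up to a bounded total error, by playing greedily?*

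**Setting and notation** There are $K\ge2$ arms with 1-sub-Gaussian distributions $\nu=(\nu_k)$, means $\mu_k$ and variances $\sigma_k^2$. The $n$-th pull of arm $k$ returns $X_{k,n}\sim\nu_k$, all these variables being independent. At round $t$ the learner draws $A_t$ from a distribution $p_t=(p_{k,t})_k$ determined by the history $\mathcal H_{t-1}$, and receives $r_t$. All policies start by pulling each arm once. After $t\ge K$ rounds, $N_k(t)$, $\bar\mu_k(t)$ and $\bar\sigma_k^2(t)$ denote the number of pulls, the empirical mean and the empirical variance of arm $k$.

**Definition 1** (Contract). *A contract is a $C^3$ map $f:U\to(0,1)^K$ with $\sum_kf_k=1$, where $U\subset\mathbb R^K$ is open and connected. It promises the share $f_k(\mu)$ to arm $k$.*

For revenue guarantees, we always assume that $\lambda_k>0$ and $\mu_k>0$ for all $k$. Arm 1 is optimal, $\Delta_k=\mu_1-\mu_k$ and $p_k^\star=\lambda_k/\mu_k$. A vector $x$ is *feasible* if it is positive and $\sum_k\lambda_k/x_k\le1$. We assume that $\mu$ is feasible, so that the *feasibility gap* $\rho=1-\sum_kp_k^\star$ is nonnegative. An optimal allocation is given by the *revenue contract*

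$$f_k^\star(x)=\frac{\lambda_k}{x_k}\quad(k\ge2),\qquad f_1^\star(x)=1-\sum_{k\ge2}\frac{\lambda_k}{x_k},\tag{1}$$

defined on the positive vectors for which $f_1^\star(x)>0$.

**Evaluation** Let $S_k(T)=\mu_k\mathbb E[N_k(T)]-\lambda_kT$ be the expected revenue surplus of arm $k$. We use the metrics of Baudry et al. (2024).

**Definition 2.** *The long-term excess regret and violation are*

$$\mathcal R_T^{\rm LT}=\sum_k\frac{\Delta_k}{\mu_k}\big(S_k(T)\big)_+,\qquad\mathcal V_T^{\rm LT}=\sum_k\big(-S_k(T)\big)_+.$$

*Their per-round counterparts are $\mathcal R_T=\sum_{k}\sum_{t\le T}\Delta_k\mathbb E[(p_{k,t}-p_k^\star)_+]$ and $\mathcal V_T=\sum_{k}\sum_{t\le T}\mu_k\mathbb E[(p_k^\star-p_{k,t})_+]$.*

Unless uniformity is stated, constants in $\mathcal O(\cdot)$ depend on the instance and the policy.

### 1.2 Comparison with the Literature

The closest work is Baudry et al. (2024). They obtain $\widetilde{\mathcal O}(\sqrt T)$ bounds for SGOC and leave its sharp long-term analysis aside, because the estimates depend on the trajectory. They analyze instead a phased proxy, P-SGOC, which knows $T$. For $\rho>0$ it has bounded long-term regret and vanishing violation. Sinha (2024) obtains $\mathcal O(T^{3/4})$ bounds with virtual queues, and general constrained methods give $\widetilde{\mathcal O}(\sqrt T)$ (Agrawal and Devanur, 2019). Ben Yahmed et al. (2025) extend the per-round theory to contexts. Other contracts have also been proposed, such as exposure proportional to merit (Wang et al., 2021).

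In clinical trials, the greedy rule is the sequential plug-in design (Melfi et al., 2001), a special case of the doubly adaptive biased coin (Eisele, 1994). Hu and Zhang (2004) prove consistency, a law of the iterated logarithm and asymptotic normality for these designs; see Zhang (2014) for a survey. These results describe $N_k(T)$ at the scale $\sqrt T$. We use the linearization behind them, but determine $\mathbb E[N_k(T)]$ up to $o(1)$.

The bias of adaptively sampled means is also well studied. Coad and Woodroofe (1998) derive approximations for sequential designs, and Bowden and Trippa (2017) express the bias as a covariance with the sample size. Shin et al. (2019) study its sign, and Wang et al. (2026) give its leading term for index policies. Our intermediate formula (8) is of this known type. The cancellation for $f^\star$ is reminiscent of inverse sampling (Haldane, 1945), where the reciprocal of the success frequency is unbiased for $1/\mu$. To our knowledge, the contracts for which the two biases cancel have not been characterized.

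### 1.3 Outline and Contributions

We first compute the logarithmic drift of greedy for any contract (Theorem 1). Our main result **classifies all contracts without drift** (Theorem 2).

We then analyze SGOC itself. Its long-term metrics converge (Theorem 3), but it does not inherit the vanishing violation of P-SGOC (Theorem 4). Finally, we introduce Ledger Greedy Covering (LGC), which improves on the long-term guarantees of P-SGOC without knowing the horizon (Theorem 5).

*Table 1: Long-term metrics as $T\to\infty$ (unique optimal arm, some $\sigma_k>0$).*

| ALG. | $\mathcal R_T^{\rm LT}$, $\rho>0$ | $\mathcal V_T^{\rm LT}$, $\rho>0$ | $\mathcal V_T^{\rm LT}$, $\rho=0$ |
|---|---|---|---|
| SGOC (Baudry et al.) | $\widetilde{\mathcal O}(\sqrt T)$ | $\widetilde{\mathcal O}(\sqrt T)$ | $\widetilde{\mathcal O}(\sqrt T)$ |
| P-SGOC (Baudry et al.) | $\mathcal O(1)$ | $\to0$ | not covered |
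| SGOC (Theorems 3, 4) | converges | limit $\asymp\rho^{-1}\sqrt{\log(1/\rho)}$ as $\rho\to0$ | $\asymp\sqrt{T\log T}$ |
| LGC (Theorem 5) | $\to0$ | $=0$ for large $T$ | $\to0$ |

## 2 ALGORITHMS

In this section we describe the generic greedy policy and recall SGOC. We set $\eta_t=t^{-1/4}$.

> **Algorithm 1** Greedy($f$)
>
> **for** $t\ge K$: if $\bar\mu(t)\in U$ and $\min_kf_k(\bar\mu(t))\ge\eta_t$, set $p_{t+1}=f(\bar\mu(t))$. Otherwise, let $p_{t+1}$ be uniform.

SGOC falls back on optimism instead of uniform sampling. Let $w_k(t)=\sqrt{\kappa\log(t+1)/N_k(t)}$ and $\mathrm{UCB}_k(t)=\bar\mu_k(t)+w_k(t)$, where $\kappa>6$ is the constant $6(1+c)$ of Baudry et al. (2024).

> **Algorithm 2** SGOC (Baudry et al., 2024)
>
> **for** $t\ge K$:
> 1. If $\bar\mu(t)$ is feasible, set $\hat p_k=\lambda_k/\bar\mu_k(t)$.
> 2. Else, if $\mathrm{UCB}(t)$ is feasible, set $\hat p_k=\lambda_k/\mathrm{UCB}_k(t)$.
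> 3. Else, let $\hat p$ be the distribution proportional to $(\lambda_k/\mathrm{UCB}_k(t))_k$, or uniform if some $\mathrm{UCB}_k(t)\le0$.
>
> Obtain $p_{t+1}$ from $\hat p$ by giving the remaining mass to the arm chosen by the base bandit.

**Base bandit** The base bandit maximizes $\bar\mu_k(t)+\sqrt{a\log(t+1)/N_k(t)}$ for a fixed $a>0$. The normalization in case 3 is the one implemented by Baudry et al. We only add the conventions for nonpositive estimates.

## 3 THEORETICAL RESULTS

### 3.1 Auxiliary Results

We say that events $E_t$ hold *with overwhelming probability* (w.o.p.) if $\mathbb P(E_t^c)=\mathcal O(t^{-m})$ for every $m$. We write $Y_t=\mathcal O_*(a_t)$ if $\|Y_t\|_{L^q}=\mathcal O(a_t)$ for every $q<\infty$. The next definition makes our results independent of the fallback rule.

**Definition 3.** *On a given instance, a policy is* stable *if there is a positive vector $\theta$ such that, for every $\varepsilon>0$, $\|p_t-\theta\|\le\varepsilon$ w.o.p. It is* near-greedy *for $f$ if moreover $\theta=f(\mu)$ and, for some $e_t=\mathcal O_*(1/t)$, we have $p_{t+1}=f(\bar\mu(t))+e_t$ w.o.p. It is* greedy *for $f$ if one can take $e_t=0$.*

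Lemma 4 (Appendix A) shows that Algorithm 1 is greedy for $f$ whenever $\mu\in U$. It also shows that SGOC is greedy for $f^\star$ if $\rho>0$ and the optimal arm is unique.

**The ledger** The learner can keep a record of the surplus it believes it has paid to arm $k$:

$$L_k(T)=X_{k,1}-\lambda_kK+\sum_{t=K}^{T-1}\big(p_{k,t+1}\bar\mu_k(t)-\lambda_k\big).$$

Lemma 3 relates this observable quantity to the true surplus. For a near-greedy policy and an arm with $f_k(x)=\lambda_k/x_k$, it gives

$$S_k(T)=\mathbb E[L_k(T)]+\frac{\sigma_k^2}{\mu_k}+\mathcal O\Big(\frac{\log T}{\sqrt T}\Big).\tag{2}$$

### 3.2 Contracts Honored by Greedy

We start with the drift. All theorems are proved in Appendix B.

**Theorem 1** (Drift of greedy). *If a policy is greedy for $f$, there are constants $C_k$ such that*

$$\mathbb E[N_k(T)]=f_k(\mu)\,T+B_k\log T+C_k+\mathcal O\Big(\frac{\log T}{\sqrt T}\Big),$$

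*where, with all functions evaluated at $\mu$,*

$$B_k=\sum_{j=1}^K\sigma_j^2\left(\frac{\partial_j^2f_k}{2f_j}-\frac{\partial_jf_k\,\partial_jf_j}{f_j^2}\right).\tag{3}$$

The first term in (3) comes from the curvature of the contract, and the second from adaptive sampling.

We say that greedy *honors* $f$ if, under Algorithm 1, $\sup_T\big(f_k(\mu)T-\mathbb E[N_k(T)]\big)<\infty$ for every arm and every instance with $\mu\in U$. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Theorem 2** (Classification). *For a contract $f$, the following are equivalent.*

*(a) Greedy honors $f$.*

*(b) For all $j,k$, $\ \partial_j^2(f_k/f_j)=0$ on $U$.*

*(c) There are multi-affine polynomials $P_1,\dots,P_K$, positive on $U$, such that $P_k$ does not depend on $x_k$ and*

$$f_k=\frac{P_k}{P_1+\dots+P_K}.$$

*If they hold, $\mathbb E[N_k(T)]-f_k(\mu)T$ converges for every policy that is greedy for $f$. If they fail, then on some Gaussian instance some arm has a deficit of order $\log T$ under every such policy.*

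Thus the contracts honored by greedy form a finite-dimensional family. This family contains the vertices of linear programs in exposures and revenues at which every arm is played.

**Corollary 1.** *Suppose that, for each $x\in U$, $f(x)$ is the unique solution $p$ of $K$ equations $\sum_j(a_{ij}+b_{ij}x_j)p_j=c_i$ with constant coefficients. Then greedy honors $f$.*

Indeed, by Cramer's rule $f_k/f_j$ is a ratio of two determinants. The numerator is affine in $x_j$ and the denominator does not involve $x_j$, so (b) holds.

The revenue contract solves $x_kp_k=\lambda_k$ for $k\ge2$ and $\sum_kp_k=1$, so it has no drift. The ledger identifies the remaining constant.

**Theorem 3** (Convergence of SGOC). *Assume that $\rho>0$ and that the optimal arm is unique. Under SGOC, for each $k\ge2$ the limit $\beta_k=\lim_T\mathbb E[L_k(T)]$ exists and is finite, and*

$$S_k(T)=\frac{\sigma_k^2}{\mu_k}+\beta_k+\mathcal O\Big(\frac{\log T}{\sqrt T}\Big).$$

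*Moreover $S_1(T)\to+\infty$. In particular, $\mathcal R_T^{\rm LT}$ and $\mathcal V_T^{\rm LT}$ converge to finite limits.*

### 3.3 Lower Bounds

The term $\beta_k$ collects the rounds in which SGOC did not play the greedy share. In optimistic rounds it underpays the suboptimal arms, and it has no mechanism to repay them. We now quantify this debt.

**Theorem 4** (Exact violation of SGOC). *Fix $\nu$ with a unique optimal arm and a positive probability vector $q$, and let $\lambda_k=(1-\rho)q_k\mu_k$. Assume that $v^2=\sum_jq_j\sigma_j^2/\mu_j^2>0$, and set $\Gamma=\sum_{k\ge2}\sqrt{\kappa q_k}$. Then SGOC satisfies*

$$\lim_{T\to\infty}\mathcal V_T^{\rm LT}\ \sim\ \frac{2v\,\Gamma}{\sqrt\pi}\cdot\frac{\sqrt{\log(1/\rho)}}{\rho}\qquad\text{as }\rho\downarrow0.$$

*For $\rho=0$, it satisfies $\mathcal V_T^{\rm LT}\sim\Gamma\sqrt{T\log T}$ as $T\to\infty$.*

The first rate has the same order in $\rho$ as the bound that Baudry et al. (2024, Theorem 2) prove for the *per-round* violation of their pessimistic algorithm SPOC. Since $\mathcal V_T^{\rm LT}\le\mathcal V_T$, SGOC does not improve on SPOC in the order of its long-term violation near the boundary of feasibility.

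## 4 PRACTICAL RESULTS

### 4.1 Examples

**Individual floors** If $f_k(x)=g(x_k)$, then (3) reduces to $B_k=-\frac12\sigma_k^2\,g(\mu_k)\,(1/g)''(\mu_k)$. For $g(x)=\lambda_kx^{-\alpha}$ this gives

$$B_k=\alpha(1-\alpha)\frac{\sigma_k^2}{2\mu_k^2}.$$

Guaranteed exposure ($\alpha=0$) and guaranteed revenue ($\alpha=1$) are the only members of this family without drift. Greedy over-serves the arm for $\alpha\in(0,1)$ and under-serves it for $\alpha\notin[0,1]$.

**Proportional contracts** If $f_k\propto h_k(x_k)$, condition (b) says that each $1/h_k$ is affine. This holds for the rule $f_k\propto\lambda_k/x_k$ that Baudry et al. suggest for unfeasible problems. It fails for softmax, and for exposure proportional to the mean. In the latter case, with two arms of variance $\sigma^2$,

$$B_2=-\sigma^2\frac{\mu_1^3-\mu_2^3}{(\mu_1+\mu_2)\mu_1^2\mu_2^2},$$

so the weaker arm accumulates an unbounded deficit.

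### 4.2 Greedy with a Ledger

By (2), an arm is paid correctly when its ledger equals $-\sigma_k^2/\mu_k$. LGC steers the ledger to an estimate of this value, plus a margin $m_t=\log^2(t)/\sqrt t$. The ledger plays the role of a virtual queue (Neely, 2010; Sinha, 2024), except that it records estimated revenue and has a nonzero target.

> **Algorithm 3** Ledger Greedy Covering (LGC)
>
> **for** $t\ge K$, with $x=\bar\mu(t)$: if some $x_k\le0$, let $p_{t+1}$ be uniform. Otherwise:
> 1. Set $J_t=\{k:x_k\ge\max_jx_j-\eta_t\}$ and $\ell_k(t)=m_t-\bar\sigma_k^2(t)/x_k$.
> 2. For $k\notin J_t$, let $u_k(t)$ be the projection of $\ell_k(t)-L_k(t)$ on $[-\eta_t,\eta_t]$. For $k\in J_t$, let $u_k(t)=0$.
> 3. Set $\hat p_k=(\lambda_k+u_k(t))/x_k$. Split the remainder $1-\sum_j\hat p_j$, whatever its sign, equally among $J_t$.
> 4. If all resulting coordinates are at least $\eta_t$, use them as $p_{t+1}$. Otherwise, let $p_{t+1}$ be uniform.

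**Theorem 5** (Guarantees of LGC). *LGC satisfies $\mathcal R_T+\mathcal V_T=\mathcal O(\sqrt T)$ and*

$$\mathcal R_T^{\rm LT}=\mathcal O\Big(\frac{\log^2T}{\sqrt T}\Big).$$

*If $\rho>0$, then $\mathcal V_T^{\rm LT}=0$ for all large enough $T$. If $\rho=0$ and the optimal arm is unique, then $\mathcal V_T^{\rm LT}=\mathcal O(\log^2(T)/\sqrt T)$.*

The long-term quantities here are cumulative, not averaged over time.

## CONCLUSION

The long-term accuracy of greedy under revenue guarantees is a property of the contract. It holds exactly for contracts with multi-affine weights that ignore the arm's own mean, and every other contract suffers a logarithmic deficit on some instance. For SGOC the remaining error is a variance term plus an observable balance, and LGC removes both.

Our bounds are asymptotic and problem-dependent, and they require every arm to have a positive share. In future work, it would be natural to allow arms without guarantees, or contracts that are not smooth at the true means.

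## A TECHNICAL LEMMAS

We use three elementary facts throughout.

- If $E_t$ holds w.o.p., so does $\bigcap_{\sqrt t\le s\le t}E_s$.
- Bounds of type $\mathcal O_*$ can be added and multiplied, by the Minkowski and Hölder inequalities.
- If $Y_t=\mathcal O_*(t^b)$ for some $b$ and $E_t$ holds w.o.p., then $Y_t\mathbb I(E_t^c)=\mathcal O_*(t^{-m})$ for every $m$. It therefore suffices to bound such a variable on $E_t$.

Define the martingales

$$M_k(t)=\sum_{s\le t}\mathbb I(A_s=k)(r_s-\mu_k),\qquad Z_k(t)=N_k(t)-\sum_{s\le t}p_{k,s},$$

and let $\delta_k(t)=\bar\mu_k(t)-\mu_k=M_k(t)/N_k(t)$. The increments of $M_k$ and $Z_k$ are bounded in every $L^q$, so both are $\mathcal O_*(\sqrt t)$ by Burkholder's inequality. By Azuma's inequality, $|Z_k(t)|\le\sqrt t\log t$ w.o.p. Finally, the event

$$\mathcal C_t=\Big\{\forall k,\ \forall n\le t:\ |X_{k,n}-\mu_k|\le\log t\ \text{ and }\ \Big|\frac1n\sum_{i\le n}X_{k,i}-\mu_k\Big|\le\frac{\log t}{\sqrt n}\Big\}$$

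fails with probability at most $4Kt\,e^{-\log^2(t)/2}$, so it holds w.o.p.

**Lemma 1** (First order). *For a stable policy and every $\varepsilon>0$, $|N_k(t)/t-\theta_k|\le\varepsilon$ w.o.p. Moreover, $\delta_k(t)$ and $\bar\sigma_k^2(t)-\sigma_k^2$ are $\mathcal O_*(t^{-1/2})$. For fixed $\nu$, these bounds are uniform over policies that are stable with common constants and have $\min_k\theta_k$ bounded away from zero.*

*Proof.* W.o.p., $|p_{k,s}-\theta_k|\le\varepsilon/2$ for all $s\in[\sqrt t,t]$. Together with the bound on $Z_k(t)$, this gives the first claim. We always have $|\delta_k(t)|\le|M_k(t)|$, and w.o.p. $|\delta_k(t)|\le2|M_k(t)|/(\theta_kt)$. Hence $\delta_k(t)=\mathcal O_*(t^{-1/2})$. The same argument applies to the squared rewards, which have moments of all orders, and gives the claim on the variance. □

**Lemma 2** (Second order). *Consider a policy that is near-greedy for $f$, and let $D_k(t)=N_k(t)-\theta_kt$. Then $D_k(t)=\mathcal O_*(\sqrt t)$, $\mathbb E[D_k(t)]=\mathcal O(\log t)$, and*

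$$\delta_k(t)=\frac{M_k(t)}{\theta_kt}-\frac{M_k(t)D_k(t)}{(\theta_kt)^2}+\mathcal O_*(t^{-3/2}),\tag{4}$$

$$\mathbb E[M_k(t)D_k(t)]=\sigma_k^2\,\partial_kf_k(\mu)\,t+\mathcal O(\sqrt t\log t).\tag{5}$$

*Proof.* By Lemma 1, $\bar\mu(s)$ lies w.o.p. in a fixed closed ball around $\mu$ inside $U$. Taylor's formula gives

$$p_{k,s+1}=\theta_k+\sum_j\partial_jf_k(\mu)\,\delta_j(s)+\mathcal O_*(1/s).\tag{6}$$

Summing over $s$ and adding $Z_k(t)$ shows that $D_k(t)=\mathcal O_*(\sqrt t)$.

The exact identity $\delta_k=(M_k-\delta_kD_k)/(\theta_kt)$ then gives $\delta_k(t)=M_k(t)/(\theta_kt)+\mathcal O_*(1/t)$. Substituting this estimate back into the identity proves (4). Substituting it into (6) and summing gives

$$D_k(t)=Z_k(t)+\sum_j\partial_jf_k(\mu)\sum_{s=K}^{t-1}\frac{M_j(s)}{\theta_js}+\mathcal O_*(\log t).\tag{7}$$

In particular, $\mathbb E[D_k(t)]=\mathcal O(\log t)$.

Given $\mathcal H_{s-1}$ and $A_s=k$, the variable $r_s-\mu_k$ is centered with variance $\sigma_k^2$. By orthogonality of martingale increments, $\mathbb E[M_k(t)Z_k(t)]=0$ and, for $s\le t$,

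$$\mathbb E[M_k(t)M_j(s)]=\mathbb I(j=k)\,\sigma_k^2\,\mathbb E[N_k(s)]=\mathbb I(j=k)\,\sigma_k^2\big(\theta_ks+\mathcal O(\log s)\big).$$

Multiplying (7) by $M_k(t)$ and taking expectations proves (5). □

**Lemma 3** (Ledger identity). *Let $H_n=\sum_{i=1}^n1/i$, with $H_0=0$, and $Y_k(T)=M_k(T)H_{N_k(T)-1}$. Every policy satisfies*

$$S_k(T)=\mathbb E[L_k(T)]-\mathbb E[Y_k(T)].$$

*If the policy is stable, then $\mathbb E[Y_k(T)]=\mathcal O(\sqrt T)$. If it is near-greedy for $f$, then*

$$\mathbb E[Y_k(T)]=\sigma_k^2\,\partial_k\log f_k(\mu)+\mathcal O(\log(T)/\sqrt T).$$

*Proof.* We have $Y_k(K)=0$ and, for $t\ge K$,

$$Y_k(t+1)-Y_k(t)=\mathbb I(A_{t+1}=k)\big(\delta_k(t)+(r_{t+1}-\mu_k)H_{N_k(t)}\big).$$

Therefore $\mathbb E[Y_k(T)]=\sum_{t=K}^{T-1}\mathbb E[p_{k,t+1}\delta_k(t)]$. This equals $\mathbb E[L_k(T)]-S_k(T)$, because $\mathbb E[N_k(T)]=1+\sum_{t=K}^{T-1}\mathbb E[p_{k,t+1}]$.

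Since $M_k(T)$ is centered, $\mathbb E[Y_k(T)]=\mathbb E[M_k(T)W_T]$, where $W_T=H_{N_k(T)-1}-\log(\theta_kT)-\gamma$ and $\gamma$ is Euler's constant. Recall that $H_{n-1}=\log n+\gamma+\mathcal O(1/n)$.

For a stable policy, $N_k(T)\ge\theta_kT/2$ w.o.p., so $W_T=\mathcal O_*(1)$ and $\mathbb E[Y_k(T)]=\mathcal O(\sqrt T)$. For a near-greedy policy, expanding the logarithm on the same event gives $W_T=D_k(T)/(\theta_kT)+\mathcal O_*(1/T)$, and (5) concludes. □

Equation (2) follows, since $\partial_k\log(\lambda_k/x_k)=-1/x_k$.

**Lemma 4** (Sufficient sampling).

*(i) If $p_{k,t+1}\ge\eta_t/K$ for all $k$ and $t\ge K$, then w.o.p. $\max_k|\delta_k(t)|\le\sqrt{2K}\,t^{-3/8}\log t$. In particular, Algorithm 1 is greedy for $f$ when $\mu\in U$.*

*(ii) If the optimal arm is unique, SGOC is stable with $\theta=f^\star(\mu)$, and w.o.p. its base bandit chooses arm 1. For fixed $\nu$, this holds uniformly over all $\lambda$ with $\rho\ge0$ and $\min_k\lambda_k$ bounded away from zero. For fixed $\rho>0$, SGOC is greedy for $f^\star$.*

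*Proof.* (i) We have $\sum_{s\le t}p_{k,s}\ge t^{3/4}/K$, so $N_k(t)\ge t^{3/4}/(2K)$ w.o.p. The bound then follows from $\mathcal C_t$. Algorithm 1 satisfies the hypothesis. By continuity of $f$, it is stable and w.o.p. plays $f(\bar\mu(t))$.

(ii) We first show that $\min_kN_k(t)\ge\sqrt t$ w.o.p. Fix a large $t$, and for $K\le s<t$ let $I_s=\{k:N_k(s)<\sqrt t\}$. Suppose that $\mathcal C_t$ holds and that $\min_kN_k(t)<\sqrt t$, so that every $I_s$ is nonempty.

All arms satisfy $\bar\mu_k(s)\le\mathrm{UCB}_k(s)\le3\log t$, and arms outside $I_s$ satisfy $\mathrm{UCB}_k(s)\ge\mu_k/2$. In cases 1 and 2, each arm thus has probability at least $\lambda_k/(3\log t)$. In case 3, either the distribution is uniform, or before normalization $I_s$ has weight at least $\min_k\lambda_k/(3\log t)$ and its complement has weight at most $\sum_k2\lambda_k/\mu_k\le2$. In all cases,

$$\sum_{k\in I_s}p_{k,s+1}\ge\frac{c_0}{\log t}$$

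for a constant $c_0>0$. However, $A_{s+1}\in I_s$ for at most $K\sqrt t$ values of $s$. The martingale $\sum_s\big(\sum_{k\in I_s}p_{k,s+1}-\mathbb I(A_{s+1}\in I_s)\big)$ therefore exceeds $c_0t/(2\log t)$. By Azuma's inequality, w.o.p. this does not happen.

Consequently, w.o.p. all estimation errors and all confidence bonuses are at most $t^{-1/4}\log t$. On this event the base bandit chooses arm 1, and $\hat p=p^\star+o(1)$ in each of the three cases. For case 3, note that the normalizing factor lies between $1$ and $1-\rho+o(1)$. This proves stability, and all the estimates are uniform as stated. For fixed $\rho>0$, case 1 applies on this event when $t$ is large. □

## B PROOF OF THEOREMS 1–5

### B.1 Proof of Theorem 1

Taking expectations in (4) and using (5), we obtain

$$\mathbb E[\delta_j(t)]=-\frac{\sigma_j^2\,\partial_jf_j(\mu)}{\theta_j^2\,t}+\mathcal O(t^{-3/2}\log t).\tag{8}$$

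Since $\delta_j(t)=M_j(t)/(\theta_jt)+\mathcal O_*(1/t)$, the covariances computed in Lemma 2 also give

$$\mathbb E[\delta_i(t)\delta_j(t)]=\mathbb I(i=j)\frac{\sigma_j^2}{\theta_jt}+\mathcal O(t^{-3/2}).$$

The policy is greedy and $f$ is $C^3$, so

$$p_{k,t+1}=\theta_k+\sum_j\partial_jf_k(\mu)\delta_j(t)+\frac12\sum_{i,j}\partial_i\partial_jf_k(\mu)\delta_i(t)\delta_j(t)+\mathcal O_*(t^{-3/2}).$$

Hence $\mathbb E[p_{k,t+1}]=f_k(\mu)+B_k/t+\mathcal O(t^{-3/2}\log t)$. The remainders are summable, and their tail beyond $T$ is $\mathcal O(\log(T)/\sqrt T)$. Summing over $K\le t<T$ proves the theorem. □

### B.2 Proof of Theorem 2

**Equivalence of (a) and (b)** The product rule rewrites (3) as

$$B_k=\frac12\sum_j\sigma_j^2\,G_{jk}(\mu),\qquad G_{jk}=\partial_j^2(f_k/f_j)-f_k\,\partial_j^2(1/f_j).$$

If (b) holds, summing it over $k$ gives $\partial_j^2(1/f_j)=0$, so all $G_{jk}$ vanish. Conversely, suppose that all $G_{jk}$ vanish on $U$. Taking $k=j$ gives $\partial_j^2(1/f_j)=0$, and (b) follows.

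Thus, under (b), Theorem 1 shows that $\mathbb E[N_k(T)]-f_k(\mu)T$ converges for every greedy policy. By Lemma 4(i), (a) holds.

If (b) fails, then $G_{jk}(\mu)\ne0$ for some $j,k$ and $\mu\in U$. We can then choose Gaussian arms with means $\mu$ and variances in $(0,1]$ such that $B_k\ne0$. Since $\sum_if_i=1$, (3) gives $\sum_iB_i=0$, so some $B_i$ is negative. Arm $i$ has deficit $|B_i|\log T+\mathcal O(1)$ under every greedy policy, and (a) fails.

**From (c) to (b)** We have $f_k/f_j=P_k/P_j$, where $P_k$ is affine in $x_j$ and $P_j$ does not depend on $x_j$.

**From (b) to (c)** We first work in an open box contained in $U$, and show that

$$\partial_i\partial_j\log(f_i/f_j)=0\qquad(i\ne j).\tag{9}$$

Let $h=f_j/f_i$ and $\psi=\partial_j\log(f_i/f_j)$. Since $1/h$ is affine in $x_j$, we have $\partial_jh=-h\psi$ and $\partial_j^2h=2h\psi^2$. Since $h$ is affine in $x_i$, so are its derivatives in $x_j$. Hence $h$, $h\psi$ and $h\psi^2$ are all affine in $x_i$.

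Take a segment in direction $i$, with endpoint values $h_0,h_1$ and $\psi_0,\psi_1$. At its midpoint, the identity $(h\psi)^2=h\cdot h\psi^2$ reads

$$(h_0\psi_0+h_1\psi_1)^2=(h_0+h_1)(h_0\psi_0^2+h_1\psi_1^2).$$

This simplifies to $h_0h_1(\psi_0-\psi_1)^2=0$. So $\psi$ does not depend on $x_i$, which is (9).

By (9), the form $-\sum_j(\partial_j\log f_j)\,dx_j$ is closed. On the box, it therefore equals $d\log Q$ for some function $Q>0$. Set $P_k=Qf_k$. Then $\partial_kP_k=0$ and $\sum_kP_k=Q$. Moreover, $P_k=P_j\cdot(f_k/f_j)$ is affine in $x_j$ for every $j$. A function on a box that is affine in each variable is a multi-affine polynomial, by interpolation in one variable at a time. This proves (c) on the box.

We now fix these polynomials and extend the identity $Qf_k=P_k$ to $U$. Suppose it holds on a nonempty open subset of another box, whose polynomials are $P_k'$ and $Q'$. Then $QP_k'=Q'P_k$ on that subset, hence everywhere, and the identity holds on the whole second box. Since $U$ is connected, it holds on $U$.

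It remains to prove positivity. Suppose that $Q(z)=0$ for some $z\in U$. Then $P_j(z)=0$, so $P_j$ vanishes on the line through $z$ in direction $j$. Hence $Q=P_j/f_j$ vanishes on the part of this line in $U$. Repeating this for $j=1,\dots,K$ shows that $Q$ vanishes on a box around $z$, which is impossible for a nonzero polynomial. By connectedness $Q>0$ on $U$, and so $P_k=Qf_k>0$. □

### B.3 Proof of Theorem 3

By Lemma 4(ii), SGOC is greedy for $f^\star$. For $k\ge2$, the variable $p_{k,t+1}\bar\mu_k(t)-\lambda_k$ is $\mathcal O_*(1)$ and vanishes w.o.p. Its expectation $b_{k,t}$ is therefore $\mathcal O(t^{-m})$ for every $m$. Hence $\mathbb E[L_k(T)]$ converges, faster than any power of $T$, to

$$\beta_k=\mu_k-\lambda_kK+\sum_{t\ge K}b_{k,t}.\tag{10}$$

Equation (2) gives the expansion of $S_k(T)$. Finally, $\sum_kS_k(T)/\mu_k=\rho T$, so $S_1(T)=\mu_1\rho T+\mathcal O(1)$. □

### B.4 Proof of Theorem 4

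We restrict to $\rho\in[0,1/2]$. By Lemmas 1 and 4(ii), the estimates below are uniform in $\rho$. Fix $k\ge2$, define $b_{k,t}$ as above, and let $\phi_t$ be the probability that $\bar\mu(t)$ is not feasible.

**Debt of one round** Fix a small $\varepsilon>0$. W.o.p., the base bandit chooses arm 1 and $|\delta_k(t)|$, $w_k(t)$ and $|N_k(t)/t-p_k^\star|$ are at most $\varepsilon$. On this event, $p_{k,t+1}\bar\mu_k(t)-\lambda_k$ is zero in case 1 and bounded in case 3. In case 2, for large $t$, it equals

$$-\frac{\lambda_kw_k(t)}{\mathrm{UCB}_k(t)}=-(1+\mathcal O(\varepsilon))\sqrt{\frac{\kappa p_k^\star\log t}{t}}.$$

Since $\mu$ is feasible, case 3 requires $\mathrm{UCB}_j(t)<\mu_j$ for some $j$. By a union bound over arms and sample sizes, this has probability at most $Kt(t+1)^{-\kappa/2}\le Kt^{-2}$. As $\varepsilon$ is arbitrary,

$$b_{k,t}=-(1+\varepsilon_t)\sqrt{\frac{\kappa p_k^\star\log t}{t}}\,\phi_t+\mathcal O(t^{-2}),\tag{11}$$

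where $\varepsilon_t$ is bounded and tends to zero, uniformly in $\rho$.

**Probability of unfeasibility** If $|\delta_j(t)|\le\rho\mu_j$ for all $j$, then $\bar\mu(t)$ is feasible. For $\rho>0$, Markov's inequality for the fourth moment thus gives

$$\phi_t\le C(\rho^2t)^{-2}.\tag{12}$$

Next, let $t\to\infty$ with $\rho\sqrt t\to u\in[0,\infty)$. Then $N_j(t)/t\to q_j$ in probability for every $j$. As in Anscombe's theorem, Kolmogorov's maximal inequality yields

$$M_j(t)=\sum_{n\le q_jt}(X_{j,n}-\mu_j)+o_{\mathbb P}(\sqrt t).$$

These sums are independent across arms. Hence $\sqrt t\,\delta(t)$ converges in law to a vector of independent centered Gaussians with variances $\sigma_j^2/q_j$. By the delta method,

$$\sqrt t\Big(\sum_j\frac{q_j\mu_j}{\bar\mu_j(t)}-1\Big)\Longrightarrow\mathcal N(0,v^2).$$

A positive $\bar\mu(t)$ is unfeasible exactly when the left side exceeds $\rho\sqrt t/(1-\rho)$. With $\Phi$ the standard normal distribution function, we conclude that

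$$\phi_t\to\Phi(-u/v).\tag{13}$$

**Case $\rho\downarrow0$** For $y>0$ write $t=\lceil y/\rho^2\rceil$. Then

$$\frac{\rho}{\sqrt{\log\rho^{-2}}}\sum_{t\ge K}(1+\varepsilon_t)\sqrt{\frac{\log t}{t}}\,\phi_t=\int_0^\infty\mathbb I(t\ge K)\,\frac{1+\varepsilon_t}{\rho\sqrt t}\sqrt{\frac{\log t}{\log\rho^{-2}}}\;\phi_t\,dy.$$

By (13), the integrand tends to $y^{-1/2}\Phi(-\sqrt y/v)$. By (12) and $y\le\rho^2t\le1+y$, it is dominated by a constant multiple of the integrable function $y^{-1/2}\sqrt{1+\log(1+y)}\,\min(1,y^{-2})$. The integral therefore tends to

$$2v\int_0^\infty\Phi(-z)\,dz=\frac{2v}{\sqrt{2\pi}}.$$

Since $p_k^\star\to q_k$, equations (10) and (11) give

$$\beta_k\sim-2v\sqrt{\frac{\kappa q_k}{\pi}}\cdot\frac{\sqrt{\log(1/\rho)}}{\rho}.$$

By Theorem 3, $\lim_T\mathcal V_T^{\rm LT}=\sum_{k\ge2}(-\beta_k-\sigma_k^2/\mu_k)_+$, and the first claim follows.

**Case $\rho=0$** Here $\phi_t\to1/2$ by (13). Since $\sum_{t\le T}\sqrt{\log(t)/t}\sim2\sqrt{T\log T}$, equation (11) gives $\mathbb E[L_k(T)]\sim-\sqrt{\kappa q_kT\log T}$. SGOC is stable, so $S_k(T)=\mathbb E[L_k(T)]+\mathcal O(\sqrt T)$ by Lemma 3. Finally, $\sum_kS_k(T)/\mu_k=0$ shows that $S_1(T)>0$ for large $T$. Summing over $k\ge2$ proves the second claim. □

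### B.5 Proof of Theorem 5

Let $J$ be the set of optimal arms. On a small ball around $\mu$, consider the contract

$$f_k(x)=\frac{\lambda_k}{x_k}+\frac{\mathbb I(k\in J)}{|J|}\Big(1-\sum_j\frac{\lambda_j}{x_j}\Big).$$

**Stability** Lemma 4(i) applies to LGC, and its error bound is $o(\eta_t)$. So w.o.p. $J_t=J$, the vector built in step 3 is within $\mathcal O(\eta_t)$ of $\theta=f(\mu)$, and this vector is played. Hence LGC is stable.

**The ledger reaches its target** By Lemma 1, the following event $E_t$ holds w.o.p.: $\mathcal C_t$ holds and, for all $s\in[\sqrt t,t]$, we have $J_s=J$, the vector of step 3 is played, and every arm satisfies $\bar\mu_k(s)\ge\mu_k/2$ and $N_k(s)\ge\theta_ks/2$.

Fix $k\notin J$ and work on $E_t$, with $t$ large. All rewards up to time $t$ are $\mathcal O(\log t)$, and a new reward enters the empirical moments with weight $\mathcal O(1/s)$. Hence

$$|\ell_k(s+1)-\ell_k(s)|=\mathcal O(\log^3(t)/s)\le\eta_t/2\qquad(\sqrt t\le s<t).$$

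Let $g(s)=\ell_k(s)-L_k(s)$ and $s_0=\lceil\sqrt t\rceil$, so that $|g(s_0)|=\mathcal O(\sqrt t\log t)$. For $s_0\le s<t$ we have $L_k(s+1)=L_k(s)+u_k(s)$, and therefore

$$|g(s+1)|\le(|g(s)|-\eta_s)_++\frac{\eta_t}2\le\max\Big(|g(s)|-\frac{\eta_t}2,\ \frac{\eta_t}2\Big).$$

The quantity $(t-1-s_0)\eta_t/2$ is of order $t^{3/4}$ and exceeds $|g(s_0)|$. So $|g(t-1)|$ and $|g(t)|$ are at most $\eta_t/2$, and the projection is inactive at both times. Thus, on $E_t$,

$$L_k(t)=\ell_k(t-1),\qquad u_k(t)=\ell_k(t)-\ell_k(t-1).\tag{14}$$

On $E_t$, the last difference is bounded by $1/t$ times a fixed polynomial in $|r_t|$, $|\bar\mu_k(t-1)|$ and $\bar\sigma_k^2(t-1)$. These three variables are $\mathcal O_*(1)$. Hence $u_k(t)\mathbb I(E_t)=\mathcal O_*(1/t)$, and LGC is near-greedy for $f$.

**Long-term metrics** We have $L_k(T)=\mathcal O_*(T)$. By (14) and Lemma 1, for $k\notin J$,

$$\mathbb E[L_k(T)]=m_T-\frac{\sigma_k^2}{\mu_k}+\mathcal O(T^{-1/2}).$$

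Equation (2) then gives

$$S_k(T)=\frac{\log^2T+\mathcal O(\log T)}{\sqrt T}.$$

This proves the bound on $\mathcal R_T^{\rm LT}$, and shows that suboptimal arms have no violation for large $T$.

If $\rho>0$, Lemma 2 gives $S_k(T)=\mu_k\rho T/|J|+\mathcal O(\log T)$ for $k\in J$, which is positive for large $T$. If $\rho=0$ and $J=\{1\}$, then $S_1(T)/\mu_1=-\sum_{k\ge2}S_k(T)/\mu_k=\mathcal O(\log^2(T)/\sqrt T)$.

**Per-round metrics** By (6), $\mathbb E|p_{k,t}-\theta_k|=\mathcal O(t^{-1/2})$. Moreover $\theta_k\ge p_k^\star$, with equality whenever $\Delta_k>0$. Summing over $t$ gives $\mathcal R_T+\mathcal V_T=\mathcal O(\sqrt T)$. □
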